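# Stable Factorization of FIR Wavelet Transforms in Dimension 1 into Nearest Neighbour Lifting Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider real FIR filter banks in dimension 1 that have $m$ channels and an FIR inverse, normalized to determinant 1. Let $n$ bound the degrees of the polyphase matrix and its inverse, and let $\kappa$ be the condition number. The lifting factorizations given by the Euclidean algorithm can have arbitrarily ill-conditioned partial products, even when $n$ and $\kappa$ are bounded.

The first part shows that every such filter bank is exactly a product of $O(m^2n)$ nearest neighbour lifting steps whose partial products all have condition number at most $(mn\kappa)^{O(1)}$. This number of steps is optimal in the worst case, up to a constant factor.

The second part treats two channels. An arbitrarily small change $\varepsilon$, which preserves perfect reconstruction and does not increase the degree, allows a factorization into $4n+18$ steps with condition numbers polynomial in $n\kappa/\varepsilon$. For filters of full length this is asymptotically half the cost of convolution. For $n\ge 6$ the change cannot be omitted.

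The third part gives, for fixed $m$, an exact factorization into $n(\kappa\log n)^{O(1)}$ steps with coefficients in $[-1,1]$, whose partial products all have condition number at most $3\kappa$.

# Chapter 1. Preliminaries and Concepts

## 1.1. Filter banks and lifting steps.

A filter bank with $m\ge2$ channels is a linear map on real sequences $x$ that commutes with the shift by $m$ samples. One level of a wavelet transform, with lowpass and highpass coefficients interleaved, is the case $m=2$. The map acts on the vector of series $X_i(z)=\sum_kx(mk+i)z^k$, $1\le i\le m$, through its polyphase matrix $g(z)$. The map and its inverse are both FIR exactly when
$$g\in\mathcal G=GL_m(\mathbf R[z,z^{-1}]).$$

We put
$$\|g\|=\max_{|z|=1}\|g(z)\|,\qquad \kappa(g)=\|g\|\,\|g^{-1}\|.$$
These are the norm and the condition number on $l^2$. We write $\deg g\le n$ if both $g$ and $g^{-1}$ contain only the powers $z^{-n},\dots,z^n$. We call $g$ *orthonormal* if it is unitary on $|z|=1$.

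A shift, a scalar factor and a sign change in one channel make $\det g=1$. This preserves $\kappa(g)$ and at most doubles the degree. The letter $C$ denotes positive constants that may change from line to line. They are absolute, except in Chapter 4.

**Definition 1.1.** A *lifting step* replaces $x(t)$ by $x(t)+\alpha x(t+1)$ for all $t$ in one residue class modulo $m$, or does the same with $t-1$ in place of $t+1$. The *growth* of a factorization $g=E_1\cdots E_N$ into lifting steps is $\max_j\kappa(E_1\cdots E_j)$.

Thus all our lifting steps are between nearest neighbours. With $E_{ij}(a)=I+ae_ie_j^t$, their matrices are $E_{i,i\pm1}(\alpha)$, $E_{1m}(\alpha z)$ and $E_{m1}(\alpha z^{-1})$. Each works in place and costs one multiplication and one addition per $m$ samples.

If the growth is $K$, every product of consecutive factors has norm at most $K^2$. The growth therefore controls the coefficients, the intermediate signals and the amplification of rounding errors. Always $K\ge\kappa(g)$.

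## 1.2. The problem of growth.

Orthonormal filter banks factor into rotations and delays, and all partial products are then isometries [15], [6]. Biorthogonal wavelet transforms are factored by the Euclidean algorithm, in Daubechies and Sweldens [5] and in Fossgaard [6]. This saves about half the operations, but the divisions are uncontrolled.

Consider Cohn's matrix [4] in the form
$$g=\begin{pmatrix}1+\varepsilon s&\varepsilon^2\\-s^2&1-\varepsilon s\end{pmatrix},\qquad s=z+z^{-1},\quad 0<\varepsilon\le\tfrac12 .$$
Here $\det g=1$, $\deg g\le2$ and $\kappa(g)\le25$. A division in any row or column must cancel an extreme coefficient of the longer entry. The quotient then has a coefficient of modulus $1/\varepsilon$, whichever division we choose.

Zhu and Wickerhauser [16] proved that two-channel transforms always admit nearest neighbour factorizations, and discussed the loss of conditioning that may result. Brislawn [1] gives further ways of factoring. Look-ahead versions of the Euclidean algorithm [2] pass over ill-conditioned stages, but do not resolve them into lifting steps. We know of no earlier polynomial bound on the growth that holds for all biorthogonal filter banks.

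We prove such bounds in Theorems 2.1, 3.1 and 4.1. We stay in dimension 1, since in two variables a factorization into elementary matrices need not exist [8].

## 1.3. Two classical factorizations.

Put $\mathcal G_+=GL_m(\mathbf R[z])$ and $\mathcal G_-=GL_m(\mathbf R[z^{-1}])$. These groups are the stabilizers in $\mathcal G$ of
$$H_+=\mathbf R[z]^m,\qquad H_-=z^{-1}\mathbf R[z^{-1}]^m .$$
Their intersection consists of the constant invertible matrices. Every statement below has a *mirror image* under $z\mapsto z^{-1}$. Let $P_+$ delete the negative powers of $z$, and let $z^\lambda=\operatorname{diag}(z^{\lambda_1},\dots,z^{\lambda_m})$.

**The Smith form.** If $\det a=1$ and $z^na^{\pm1}$ are polynomials in $z$, then
$$a=q\,z^\lambda q',\qquad q,q'\in\mathcal G_+,\quad \det q=1,\quad \textstyle\sum\lambda_i=0,\quad|\lambda_i|\le n. \tag{1.1}$$
The matrix $z^\lambda$ is a product of $\frac12\sum|\lambda_i|\le mn/2$ factors $z^{e_i-e_k}$ with $\lambda_i>0>\lambda_k$.

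**The Birkhoff factorization.** Every $a\in\mathcal G$ lies in $\mathcal G_-z^\mu\mathcal G_+$ for some $\mu\in\mathbf Z^m$; see [7] for a proof over any field. We call $a$ *regular* if we can take $\mu=0$. Then, uniquely,
$$a=a_-a_+,\qquad a_\pm\in\mathcal G_\pm,\qquad a_-(\infty)=I .$$
If $\det a$ is constant, then $\sum\mu_i=0$. In that case $a$ is regular if and only if $aH_+\cap H_-=0$.

**Lemma 1.1.** *Let $\deg w\le D$, $D\ge2$, and $\|w-I\|\le1/(C\log D)$. Then $w$ is regular and $\|w_\pm-I\|\le C\|w-I\|\log D$.*

*Proof.* The monomial $\det w$ has winding number zero, so it is constant. If $x\in H_+$ and $wx\in H_-$, then $x=-P_+(w-I)x$. Taking $l^2$ norms gives $x=0$, so $w$ is regular.

The polynomial $w_+^{-1}=w^{-1}w_-$ has degree at most $D$, and
$$w_+^{-1}=I-P_+\big((w-I)w_+^{-1}\big).$$
On the powers occurring here, $P_+$ is convolution with a modulated Dirichlet kernel of $L^1$ norm at most $C\log D$. This bounds $w_+^{-1}-I$, and the bounds for $w_+$ and $w_-=ww_+^{-1}$ follow. $\Box$

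## 1.4. Walks.

Let $\Lambda=\operatorname{diag}(z,1,\dots,1)$.

**Definition 1.2.** A *stage of exponent* $e\in\{-1,0,1\}$ is a matrix $A\Lambda^eA'$ with $A,A'\in GL_m(\mathbf R)$. A *walk* of length $N$ is a sequence $g_0,\dots,g_N$ in $\mathcal G$ such that each $g_{j-1}^{-1}g_j$ is a stage. Its growth is $\max_j\kappa(g_j)$. Two walks are *parallel* if they have the same sequence of exponents.

A walk may be reversed, or multiplied on the left by a fixed matrix. For a real unit vector $\xi$, the matrix
$$V_\xi=I+(z-1)\xi\xi^t$$
is an orthonormal stage of exponent 1. The next lemma is a form of the classical orthonormal factorization [15], [11].

**Lemma 1.2.** *The following hold for $\mathcal G_-$, and likewise for $\mathcal G_+$.*

1. *If $p\in\mathcal G_-$ and $s$ is a stage of exponent $e$, then $ps\in V_\xi^e\,\mathcal G_-$ for some $\xi$.*
2. *An orthonormal element of $\mathcal G_-$ is constant.*
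3. *If $\det g=1$ and $\deg g\le n$, then $g=up$, where $p\in\mathcal G_-$, $\deg p\le2n$, and $u$ is a product of at most $mn/2$ factors $V_\xi V_\eta^{-1}$.*

*Proof.* (1) We may take $s=\Lambda^e$ with $e=\pm1$. For $e=1$ choose $\xi$ parallel to $p(\infty)e_1$. For $e=-1$ choose $\xi$ with $\xi^t(p\Lambda^{-1})(\infty)=0$. Then $V_\xi^{-e}p\Lambda^e$ is a polynomial in $z^{-1}$ with constant determinant.

(2) The matrix $u^{-1}=u(z^{-1})^t$ is a polynomial both in $z$ and in $z^{-1}$.

(3) Use the mirror image of (1.1), write $z^{e_i-e_k}=V_{e_i}V_{e_k}^{-1}$, and move $q$ to the right by (1). Neither $u=gp^{-1}$ nor $u^{-1}=pg^{-1}$ contains a power above $z^n$. Since $u$ is orthonormal, $\deg u\le n$, and hence $\deg p\le2n$. $\Box$

**Lemma 1.3.** *Let $\det g=1$, and let a walk of length $N$ and growth $K$ lead from $I$ to $g$. Then $g$ is a product of at most $Cm(N+m)$ lifting steps, with $|\alpha|\le\max(1,K^2-1)$ and growth at most $2.62K^6$.*

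*Proof.* For the moment we also allow rotations of two adjacent channels, and the matrices $\Sigma^{\pm1}$. Here $\Sigma=\Lambda P$, and $P$ is the product of $m-1$ quarter turns that sends $e_i$ to $e_{i+1}$ and $e_m$ to $\pm e_1$. Up to a sign in one channel, $\Sigma$ delays the signal by one sample.

Put $\tilde g_j=g_jg_j(1)^{-1}$, so that $\|\tilde g_j^{\pm1}\|\le K$. Each nontrivial stage of this new walk is $I+(z^e-1)\Pi$ for a projection $\Pi$ of rank one. It therefore equals
$$Q\,E_{12}(-\beta)\,\Lambda^e\,E_{12}(\beta)\,Q^t,$$
where $Q$ is a product of at most $2m$ rotations. Its norm at $z=-1$ is $|\beta|+\sqrt{1+\beta^2}$, so $|\beta|\le K^2-1$. The partial products met so far have condition number at most $K^2(1+|\beta|)^2\le K^6$.

It remains to multiply by $g(1)=Q_1\operatorname{diag}(d_i)Q_2$, where $Q_1,Q_2\in SO_m(\mathbf R)$ take $Cm^2$ rotations and $d_i\in[1/K,K]$. Order the $d_i$ so that all $\pi_i=d_1\cdots d_i$ lie in $[1/K,K]$. To do so, take a factor $\ge1$ next when the current product is $\le1$, and a factor $\le1$ otherwise. The diagonal matrix is the product of the blocks $\operatorname{diag}(\pi_i,1/\pi_i)$ in channels $i,i+1$. Each block is a lifting step with coefficient $\pi_i-1/\pi_i$ between two rotations. The condition numbers here are at most $K^4$.

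A rotation through $|\theta|\le\pi/2$ equals $E_{12}(-\tan\frac\theta2)E_{21}(\sin\theta)E_{12}(-\tan\frac\theta2)$, and every rotation is a product of two such rotations. Inside such a triple the condition number increases by at most the factor $\kappa(E_{12}(1))<2.62$.

Finally, conjugation by $\Sigma$ maps lifting steps to lifting steps. We may therefore move all factors $\Sigma^{\pm1}$ to the right without changing any condition number. They cancel, since $\det\Sigma=z$ and $\det g=1$. $\Box$

The following lemma combines two walks into one. It is a form of the dressing construction for loop groups.

**Lemma 1.4.** *Let $(a_j)$ and $(b_j)$ be parallel walks, and let $F_j\in a_j\mathcal G_+\cap b_j\mathcal G_-$. Then $(F_j)$ is a walk.*

*Proof.* The matrix $s=F_{j-1}^{-1}F_j$ lies in both $\mathcal G_+\Lambda^e\mathcal G_+$ and $\mathcal G_-\Lambda^e\mathcal G_-$. If $e=0$, it is constant.

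Let $e=1$. Then $s$ is a polynomial in $z$, $s^{-1}$ is a polynomial in $z^{-1}$, and $\det s=cz$. Hence $s=cz\operatorname{adj}(s^{-1})$ has degree at most one. Its coefficient of $z$ is a multiple of the adjugate of the singular matrix $s^{-1}(\infty)$, so it has rank at most one. Thus $s(1)^{-1}s=I+(z-1)\Pi$ with $\operatorname{rank}\Pi\le1$. The determinant gives $\operatorname{tr}\Pi=1$, so $\Pi$ is similar to $e_1e_1^t$ and $s$ is a stage.

For $e=-1$ apply this argument to $s^{-1}$. $\Box$

Put $\xi_0=m^{-1/2}(1,\dots,1)^t$ and $\xi_i=e_i$ for $1\le i\le m$. Every traceless matrix has a unique expansion
$$Y=\sum_{i=0}^m\xi_i\ell_i^t,\qquad \ell_i^t\xi_i=0. \tag{1.2}$$
Indeed, the diagonal of $Y$ determines $\ell_0$, and the rows of the remainder give the other $\ell_i$.

**Lemma 1.5.** *Let $h$ be the product, in any order, of $I+\xi_i\ell_i(z)^t$, $0\le i\le m$. Here the $\ell_i$ are real Laurent polynomial vectors with powers in $[-D,D]$, $D\ge1$, and $\ell_i^t\xi_i=0$. Suppose all partial sums $\sum_{k<l}\ell_{ik}z^k$ have norm at most $\gamma\le1/(m+1)$.*

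*Then there are parallel walks of length at most $CmD$, one walk $(y_j)$ from $I$ to $h$ and one orthonormal walk $(y_j^0)$ from $I$ to $I$, with $\|y_j-y_j^0\|\le2(m+1)\gamma$.*

*Proof.* Drop the index $i$ and put $V=V_\xi$. Since $V\xi=z\xi$ and $\ell_k^tV=\ell_k^t$,
$$I+\xi\ell^t=V^{-D}\,\prod_{k=-D}^{D}\big[(I+\xi\ell_k^t)V\big]\;V^{-D-1}.$$
These stages define $y_j$, and the same stages with all $\ell_k=0$ define $y_j^0$. The matrix $y_j(y_j^0)^{-1}$ is a product of at most $m+1$ matrices within $\gamma$ of $I$. $\Box$

# Chapter 2. Factorization with Polynomial Growth in a Linear Number of Steps

## 2.1. Introduction.

### The idea.

By Lemma 1.2 it is enough to factor a matrix $p\in\mathcal G_-$. The Euclidean algorithm moves $H_+$ to $pH_+$ along a shortest route. It becomes unstable when a space on this route nearly meets $H_-$.

We displace the whole route by a small random $h\in\mathcal G_+$. The condition numbers along the new route are controlled by second derivatives of the logarithm of a polynomial in the random parameters, and these are seldom large. We then remove the perturbation exactly, using Lemma 1.4.

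Random perturbations are used to control growth factors in Gaussian elimination in [12], and inverses of random Toeplitz matrices are estimated in [10]. The determinant $\tau$ below is a finite-dimensional tau function in the sense of [13]. The identities (2.3) and (2.4) are of a kind familiar from that theory.

### Notation.

Let
$$h(t)=\prod_{i=0}^m\big(I+\xi_i\ell_i(z)^t\big),\qquad \ell_i(z)=\sum_{k=0}^{2n-1}\ell_{ik}z^k,\qquad \ell_{ik}\perp\xi_i . \tag{2.1}$$
The parameter $t\in\mathbf R^\nu$, $\nu=2n(m^2-1)$, lists the coordinates of the $\ell_{ik}$ in orthonormal bases of the spaces $\xi_i^\perp$. We choose $t$ uniformly in $[-\delta,\delta]^\nu$, where $0<\delta\le(mn)^{-C_0}$ and $C_0$ is a large absolute constant. A dot denotes the derivative in a direction $\dot t$.

Let $A$ be real and traceless with $\|A\|\le1$, and let $0\le k<2n$. At every point of the cube there is a direction with
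$$\dot hh^{-1}\equiv z^kA\pmod{z^{2n}},\qquad\|\dot t\|_1\le m^C. \tag{2.2}$$
At $t=0$ this is (1.2). At other points each term $\xi_i\dot\ell_i^t$ of $\dot hh^{-1}$ is conjugated by a partial product of (2.1). This product and its inverse are within $Cm^2n\delta$ of $I$ in the submultiplicative norm $\sum_k\|Y_k\|$ on matrix polynomials. A Neumann series now gives (2.2).

## 2.2. The Euclidean algorithm after a random perturbation.

**Lemma 2.1.** *Let $a\in\mathcal G$ have determinant 1, let $z^na^{\pm1}$ be polynomials in $z$, and let $0<\eta<1$. With probability at least $1-\eta$ the matrix $ha$ is regular and $f=(ha)_-$ satisfies*
$$\|f^{\pm1}\|\le(mn)^C(\delta\eta)^{-2}.$$

*Proof.* **Step 1: a determinant.** Write $z^{-n}H_+/z^nH_+=X_-\oplus X_+$, split into negative and nonnegative powers. By (1.1), the subspace $W=aH_+/z^nH_+$ has dimension $mn$. Using fixed bases, put
$$\tau(t)=\det\big(P_+h(t):W\to X_+\big).$$
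Then $ha$ is regular exactly when $\tau(t)\ne0$. Since $h$ is affine in each coordinate of $t$, the polynomial $\tau$ has degree at most $mn$ in each coordinate.

**Step 2: $\tau$ is not identically zero.** By (2.2), the matrices $h(t)$ fill a neighbourhood of $I$ in the connected Lie group $\Gamma=SL_m(\mathbf R[z]/z^{2n})$. By analyticity it is enough to find one space in the orbit $\Gamma W$ that is transversal to $X_-$. Transversality is an open condition, so it is enough to show that the closure of the orbit in the Grassmannian contains $X_+$.

By (1.1) the orbit contains $W_\lambda=z^\lambda H_+/z^nH_+$. If $\lambda_i>0>\lambda_k$, apply $E_{ik}(sz^{\lambda_i-\lambda_k-1})$ to $W_\lambda$. The image has the same monomial basis, except that $z^{\lambda_k}e_k$ is replaced by $z^{\lambda_k}e_k+sz^{\lambda_i-1}e_i$. As $s\to\infty$ it tends to $W_{\lambda-e_i+e_k}$. The closure of the orbit is $\Gamma$-invariant, so repeating this leads to $W_0=X_+$.

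**Step 3: two derivatives.** Suppose $\tau(t)\ne0$, and write $ha=fq$ with
$$f=I+\Phi z^{-1}+\cdots,\qquad q\in\mathcal G_+.$$
Then $\det f=1$, so $\operatorname{tr}\Phi=0$. Also $\deg f\le n$, because $z^nf^{\pm1}$ are polynomials in $z$.

Let $\iota=h(P_+h|_W)^{-1}$, which is the inverse of $P_+:hW\to X_+$. For a constant vector $x$ we have $\iota x=fx$. By Cramer's rule, $f$ is smooth in $t$, and each entry of $\Phi$ has the form $\rho/\tau$, where $\rho$ is a polynomial of degree at most $mn$ in each coordinate.

Put $Y=\dot hh^{-1}$. Then $\dot\tau/\tau=\operatorname{tr}(P_+Y\iota)$. Suppose $Y\equiv zA$. Since $\iota(z^kx)$ is $z^kx$ plus negative powers, $P_+Y\iota(z^kx)$ is $z^{k+1}Ax$ plus a constant vector. Only $k=0$ contributes to the trace, and we get
$$\dot\tau/\tau=\operatorname{tr}(A\Phi)\qquad\text{if }Y\equiv zA. \tag{2.3}$$

Differentiating $ha=fq$ gives $f^{-1}Yf=f^{-1}\dot f+\dot qq^{-1}$. The coefficient of $z^{-1}$ on the right is $\dot\Phi$. On the left it depends only on $Y$ modulo $z^{2n}$. Hence, for $1\le k\le2n$,
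$$\dot\Phi=\text{the coefficient of }z^{-k}\text{ in }f^{-1}Af\qquad\text{if }Y\equiv z^{k-1}A. \tag{2.4}$$

**Step 4: the estimate.** A nonzero polynomial $\rho$ of degree at most $d$ in one variable satisfies $|\rho'|\le R|\rho|$ except within distance $d/R$ of a zero. In $[-\delta,\delta]$ the exceptional set has probability at most $d^2/(R\delta)$.

Apply this in each coordinate to $\tau$ and to those numerators $\rho$ that are not identically zero. Take
$$R=\nu(m^2+1)(mn)^2/(\delta\eta).$$
With probability at least $1-\eta$ we have $\tau\ne0$ and, in every direction,
$$|\dot\tau|\le R\|\dot t\|_1|\tau|,\qquad|\dot\Phi_{ij}|\le2R\|\dot t\|_1|\Phi_{ij}|.$$

Now (2.2) and (2.3), with $A$ proportional to $\Phi^t$, give $\|\Phi\|\le m^CR$. The matrix $f^{-1}Af$ contains only the powers $z^0,\dots,z^{-2n}$, and its constant term is $A$. So (2.2) and (2.4) give
$$\|f^{-1}Af\|\le(mn)^CR^2\|A\|$$
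for real traceless $A$. By linearity this holds for all complex $A$, with a larger $C$. At each point of the circle,
$$\sup_{\|A\|\le1}\|f(z)^{-1}Af(z)\|=\|f(z)^{-1}\|\,\|f(z)\|.$$
Both factors are at least 1, since $\det f=1$. Each is therefore at most $(mn)^CR^2$. $\Box$

**Proposition 2.1.** *Let $a$ be as in Lemma 2.1. With probability at least $1/2$, the matrix $ha$ is regular and*
$$(ha)_-=\prod_{j=1}^r(I+z^{-1}B_j),\qquad r\le mn/2,$$
*where the $B_j$ are nilpotent of rank one, and all partial products and their inverses have norm at most $(mn)^C\delta^{-2}$.*

*Proof.* In (1.1), let $a_j$ be $q$ times the first $j$ factors $z^{e_i-e_k}$. Apply Lemma 2.1 to $a_1,\dots,a_r$ with $\eta=1/(mn)$, and put $f_j=(ha_j)_-$. Then $f_0=I$ and $f_r=(ha)_-$.

The matrix $f_{j-1}^{-1}f_j$ lies in $\mathcal G_+z^{e_i-e_k}\mathcal G_+$, so it has a simple pole at $0$ with a residue $B_j$ of rank one. It also lies in $\mathcal G_-$ and equals $I$ at infinity. Hence it is $I+z^{-1}B_j$. Its determinant is 1, so $\operatorname{tr}B_j=0$. $\Box$

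## 2.3. Removing the perturbation.

**Theorem 2.1.** *Let $m\ge2$, $n\ge1$, and let $g\in\mathcal G$ have $\det g=1$, $\deg g\le n$ and condition number $\kappa$. Then $g$ is a product of at most $Cm^2n$ nearest neighbour lifting steps with growth at most $(mn\kappa)^C$. The constant $C$ is absolute.*

*Proof.* Write $g=up$ as in Lemma 1.2, so that $\kappa(p)=\kappa$. Apply Proposition 2.1 to $p$, with $2n$ in place of $n$ and $\delta=(mn\kappa)^{-C_1}$ for a large $C_1$. We obtain
$$hp=fq,\qquad f\in\mathcal G_-,\quad q\in\mathcal G_+ .$$
Each factor $I+z^{-1}B_j$ of $f$ is a product of two stages $Q\Lambda^{-1}$ and $E_{12}(\alpha)\Lambda Q^t$, with $Q$ orthogonal. So a walk of length at most $2mn$ and growth at most $(mn\kappa)^C$ leads from $I$ to $f$.

Lemma 1.5 gives a walk $y_0,\dots,y_N$ from $I$ to $h^{-1}$ and a parallel orthonormal walk $y_j^0$ from $I$ to $I$. Here $N\le Cmn$ and $\|y_j-y_j^0\|\le Cm^2n\delta$. By Lemma 1.2(1) we can write
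$$p^{-1}y_j^0=a_jp_j,\qquad p_j\in\mathcal G_-,$$
where $(a_j)$ is an orthonormal walk from $I$, parallel to $(y_j)$. Since $y_N^0=I$, Lemma 1.2(2) shows that $a_N$ is constant.

We have $\kappa(p_j)=\kappa$. Therefore
$$w_j=p_j\,y_j^{-1}y_j^0\,p_j^{-1}$$
satisfies $\|w_j-I\|\le Cm^2n\kappa\delta$ and $\deg w_j\le Cmn$. By Lemma 1.1 it is regular, and the matrix
$$F_j=a_j(w_j)_+^{-1}=p^{-1}y_j\,p_j^{-1}(w_j)_-$$
has $\kappa(F_j)\le2$. Lemma 1.4, applied to $(a_j)$ and $(p^{-1}y_j)$, shows that $(F_j)$ is a walk. It starts at $F_0=I$.

Its last member lies in $\mathcal G_+$, and also in $p^{-1}h^{-1}\mathcal G_-=q^{-1}\mathcal G_-$. Hence $A=qF_N$ is constant, and $gF_N=uh^{-1}fA$. We now join five walks:
$$I\longrightarrow u\longrightarrow uh^{-1}\longrightarrow uh^{-1}f\longrightarrow gF_N\longrightarrow gF_0=g.$$
The fourth is the single stage $A$, and the fifth runs backwards through the $gF_j$. The total length is at most $Cmn$ and the growth is at most $(mn\kappa)^C$. Lemma 1.3 completes the proof. $\Box$

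**Remark.** The order $m^2n$ is optimal, even with no restriction on growth. The matrices $\left(\begin{smallmatrix}I&B(z)\\0&I\end{smallmatrix}\right)$ of degree at most $n$, with $B$ of size $\lfloor m/2\rfloor\times\lceil m/2\rceil$, form a family of dimension $(2n+1)\lfloor m^2/4\rfloor$. The products of at most $N$ lifting steps form a semialgebraic set of dimension at most $N$.

Rounding each update gives the integer transforms of [3]. We can now bound their distance from the linear transform.

**Corollary 2.1.** *For $g$ as in Theorem 2.1 there is a bijection $T$ of the integer sequences, computed in place with $Cmn$ arithmetic operations and roundings per sample, such that $|Tx(t)-gx(t)|\le(mn\kappa)^C$ for all $x$ and $t$.*

*Proof.* Round $\alpha x(t\pm1)$ to an integer in each of the $N$ lifting steps. Each step remains a bijection, and its errors are at most $1/2$. They reach the output through a partial product. The rows of this operator have at most $2N+1$ nonzero entries and $l^2$ norm at most the growth $K$. The total error is at most $\frac12NK\sqrt{2N+1}$. $\Box$

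# Chapter 3. The Two-Channel Case at Half the Cost of Convolution

## 3.1. Factorization of a nearby filter bank.

Let $m=2$, and let $g$ contain the powers $z^{-n_1},\dots,z^{n_2}$. Two filters filling this range have length $L=2(n_1+n_2+1)$, and direct convolution costs $2L$ multiplications per pair of samples. If we leave the perturbation in place, $L+16$ multiplications suffice.

**Theorem 3.1.** *Let $m=2$, and let $g\in\mathcal G$ have determinant 1, condition number $\kappa$, and powers in $[-n_1,n_2]$, where $1\le n_1,n_2\le n$. For $0<\varepsilon<1$ there is $\tilde g$ with determinant 1, powers in the same range and $\|\tilde g-g\|\le\varepsilon$, which is a product of at most $2(n_1+n_2)+18$ nearest neighbour lifting steps with growth at most $(2n\kappa/\varepsilon)^C$.*

*Proof.* Put $M=2n\kappa/\varepsilon$. Apply Proposition 2.1 to $g$, with $n_1$ in place of $n$ and $\delta=M^{-C_1}$. By Lemma 1.1, for large $C_1$,
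$$g'=g\,(g^{-1}hg)_-=hg\,(g^{-1}hg)_+^{-1}$$
is within $\varepsilon/2$ of $g$. We have $g'=fq$, where $q\in\mathcal G_+$ and $f=(hg)_-$ has at most $n_1$ factors $I+z^{-1}B_j$. The polynomial $q=f^{-1}g'$ has determinant 1, degree at most $n_2$, and $\|q^{\pm1}\|\le M^C$.

Apply the mirror image of Proposition 2.1 to $q$, with $n_2$ in place of $n$ and $\delta=M^{-C_2}$. It gives $h'q\in f'\mathcal G_-$, where $f'$ has at most $n_2$ factors $I+zB_j'$. For large $C_2$, the mirror image of Lemma 1.1 gives
$$q^{-1}h'q\in w\,\mathcal G_-,\qquad w\in\mathcal G_+,\quad w(0)=I,\quad\|g'w-g'\|\le\varepsilon/2.$$
By uniqueness $qw=f'q(0)$. Put
$$\tilde g=g'w=f\,f'\,q(0).$$
This matrix has the required determinant, range of powers and distance from $g$.

There are at most $2n$ matrices $B_j,B_j'$. So there is a rotation $Q$ through at most $\pi/2$ such that the ranges of the $Q^tB_jQ$ make angles at least $1/(2n)$ with the first axis, and those of the $Q^tB_j'Q$ do so with the second axis. Then
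$$\begin{aligned}Q^t(I+z^{-1}B_j)Q&=E_{12}(\beta_j)E_{21}(\alpha_jz^{-1})E_{12}(-\beta_j),\\ Q^t(I+zB'_j)Q&=E_{21}(\beta'_j)E_{12}(\alpha'_jz)E_{21}(-\beta'_j),\end{aligned}$$
with $|\beta_j|,|\beta_j'|\le2n$.

Merging adjacent constant steps, $Q^tfQ$ takes at most $2n_1+1$ steps and $Q^tf'Q$ takes at most $2n_2+1$. The initial $Q$ takes 3 steps. The final $Q^tq(0)$ is a lifting step between two rotations and takes at most 13. Proposition 2.1 and the bounds on $\beta_j$, $\beta_j'$ and $q(0)$ show that the growth is at most $M^C$. $\Box$

**Remark.** The filter bank $\tilde g$ reconstructs perfectly, but the vanishing moments and symmetry of $g$ are kept only approximately.

## 3.2. The need for a perturbation.

**Proposition 3.1.** *For $n\ge1$, every factorization of $g=E_{12}(z^n+z^{-n})$ into nearest neighbour lifting steps has at least $8n-4$ factors.*

*Proof.* Let $T_+$ and $T_-$ be the trees of lattice classes over $\mathbf R((z))$ and $\mathbf R((z^{-1}))$; see [14, Chapter II]. Each $F\in\mathcal G$ gives a vertex $[F]$ of $T_\pm$, adjacent to $[F\Lambda]$. We have $[F]=[F']$ exactly when $F^{-1}F'\in z^k\mathcal G_\pm$ for an integer $k$.

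Each of the four types of lifting step fixes the edge $\{[I],[\Lambda]\}$ in one tree, and an endpoint of it in the other. Follow the images of this edge under the partial products. A lifting step moves the edge in at most one tree, and only to an adjacent edge.

In $T_-$ the matrix $g$ fixes $[\Lambda^j]$ exactly when $j\ge n$. So the geodesic from $[I]$ to $[g]$ contains $[\Lambda^n]$, and the moving edge must visit this vertex. Likewise it visits $[\Lambda^{-n}]$ in $T_+$.

On $T_-$ define the height of $[F]$ to be the exponent of $\det F$ minus twice the highest exponent in the second row of $F$. Adjacent vertices differ in height by 1. The moving edge begins and ends at heights $\{0,1\}$, and it visits height $n$. When the edge in $T_+$ visits $[\Lambda^{-n}]$, the edge in $T_-$ has an endpoint $[\Lambda^{-n}q]$ with $q\in\mathcal G_+$. This endpoint has height at most $-n$.

The edge in $T_-$ therefore moves at least $2(n-1)+2n$ times. Using lowest exponents gives the same count in $T_+$. $\Box$

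Products of a bounded number of steps with bounded coefficients form a compact set. So for this $g$ and $n\ge6$, the growth in Theorem 3.1 must tend to infinity as $\varepsilon\to0$. This conclusion concerns nearest neighbour steps only.

# Chapter 4. Factorization with Growth at Most $3\kappa$

## 4.1. Introduction.

### Notation.

In this chapter constants may depend on $m$, and $0<\varepsilon\le1/C$. Distances on the unit circle are measured by arc length.

The *width* of a pair $a,b\in\mathcal G$ is
$$\omega(a,b)=\inf_R\,\log\big(1+\max(\|a-R\|,\|b-R\|)\big),$$
where $R$ runs over the continuous unitary matrix functions on the circle. It satisfies
$$\omega(aa',bb')\le\omega(a,b)+\omega(a',b'). \tag{4.1}$$
A *link* from $(a_0,b_0)$ to $(a_N,b_N)$ is a pair of parallel walks. Its length is $N$ and its width is $\max_j\omega(a_j,b_j)$.

A *move of cost $N$* is a matrix $h$ of determinant 1 with two parallel walks of length $N$: a walk $(y_j)$ from $I$ to $h$, and an orthonormal walk $(y_j^0)$ from $I$ to $I$, with $\|y_j-y_j^0\|\le\varepsilon$. By (4.1),
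$$(a,b)\text{ is linked to }(ah,b)\text{ and to }(a,bh),\text{ with length }N\text{ and width}\le\omega(a,b)+\varepsilon. \tag{4.2}$$

### The idea.

We approximate $g$ by a product of moves. The remaining error is described by two orthonormal matrices near $I$, and by Lemma 1.4 it is enough to reach this pair by a narrow link. The difficulty is that the factorization of an orthonormal matrix near $I$ may travel far from $I$. We contract it by homotopies, first on blocks of two factors, then on blocks of four, and so on.

## 4.2. Paths and chains.

For $d\ge1$ and $M\ge2$, a *$(d,M)$-path* is a function $U(s,z)\in SL_m(\mathbf C)$, $0\le s\le1$, $|z|=1$, such that
$$U(0,z)=I,\qquad U(s,\bar z)=\overline{U(s,z)},\qquad\|U(s,z)^{\pm1}\|\le M,$$
with Lipschitz constants at most $M$ in $s$ and $Md$ in $z$. It is *based* if $U(s,1)=I$.

A *chain following $U$* is a sequence $I=x_0,\dots,x_J$ with times $0=s_0\le\dots\le s_J=1$, such that every $x_{l-1}^{-1}x_l$ is a move and
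$$s_l-s_{l-1}\le\varepsilon,\qquad\|x_lU(s_l)^{-1}-I\|\le\varepsilon .$$
Its cost is the sum of the costs of its moves.

**Lemma 4.1.** *Every $(d,M)$-path is followed by a chain whose cost and number of moves are at most $d\,(M\log(2d)/\varepsilon)^C$.*

*Proof.* Put $U_l=U(l/J)$, $Z_l=U_l^{-1}U_{l+1}-I$ and $\zeta=M^2/J$, with $J$ large. Then $\|Z_l\|\le\zeta$, and $Z_l$ has Lipschitz constant at most $2M^4d$. Since $\det(I+Z_l)=1$, we also have $|\operatorname{tr}Z_l|\le C\zeta^2$.

By Jackson's theorem there is a real traceless Laurent polynomial $Y_l$, with powers in $[-D,D]$ for $D=\lceil dJ^2\rceil$, such that $\|Y_l-Z_l\|\le C\zeta^2$. Expand $Y_l$ by (1.2) and put $h_l=\prod_i(I+\xi_i\ell_i^t)$. Then $\|h_l-I-Z_l\|\le C\zeta^2$.

The partial sums of the $\ell_i$ have norm at most $C\zeta\log D$. By Lemma 1.5, $h_l$ is a move of cost $CD$, provided $C\zeta\log D\le\varepsilon$.

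For $x_l=h_0\cdots h_{l-1}$ we have
$$x_lU_l^{-1}=\prod_{k<l}U_kh_kU_{k+1}^{-1},$$
and each factor is within $CM^6/J^2$ of $I$. All requirements hold for $J=\lceil(M\log(2d)/\varepsilon)^{C}\rceil$. The cost is at most $CdJ^3$. $\Box$

We use the following extension theorem, for which we refer to [9]. Let $X$ be a compact connected Riemannian manifold with $\pi_i(X)=0$ for $1\le i<k$. Then a Lipschitz map from a closed subset of $\mathbf R^k$ to $X$ extends to $\mathbf R^k$, and its Lipschitz constant grows by a factor depending only on $X$ and $k$. This applies to $SU_m$ for $k\le3$.

**Lemma 4.2.**

1. *Let $R(z)\in SU_m$ satisfy $R(\bar z)=\overline{R(z)}$ and have Lipschitz constant at most $d$, where $d\ge1$. Then a unitary $(d,C)$-path ends at $R$. If $R(1)=I$, it can be chosen based.*
2. *Let $U^0,U^1$ be based unitary $(d,M)$-paths with the same end. Suppose their values at $z=-1$ are homotopic curves in $SO_m(\mathbf R)$ with fixed endpoints. Then they belong to a family $U^r$, $0\le r\le1$, of based unitary $(d,CM)$-paths with that end, which is $CM$-Lipschitz in $r$.*

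*Proof.* Write $z=e^{i\theta/d}$ with $0\le\theta\le\pi d$. The other half of the circle is filled in by conjugation.

For (1), choose shortest geodesics in $SO_m(\mathbf R)$ from $I$ to $R(1)$ and to $R(-1)$. Together with $I$ and $R$ they define a $C$-Lipschitz map on the boundary of $[0,1]\times[0,\pi d]$. Extend it to the rectangle.

For (2), the data prescribe five faces of $[0,1]^2\times[0,\pi d]$. The boundary of the face $\theta=\pi d$ lifts to the universal cover of $SO_m(\mathbf R)$. This cover is $\mathbf R$ or is compact and simply connected, so that face has a $CM$-Lipschitz filling in $SO_m(\mathbf R)$. All sides of the box have length at least 1, so the whole boundary map is $CM$-Lipschitz. Extend it to the box. $\Box$

## 4.3. The orthonormal case.

**Proposition 4.1.** *Let $u$ be a product of $d\ge2$ factors $V_\xi V_\eta^{-1}$, and let $\|u-I\|\le\varepsilon$. Then $(I,I)$ is linked to $(u,I)$ with length at most $d(\log d/\varepsilon)^C$ and width at most $C\varepsilon\log d$.*

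*Proof.* Adding trivial factors, we may assume that $d$ is a power of 2. Repeated halving divides $u$ into blocks $v$ of $k=d,d/2,\dots,1$ factors. Each block has $v(1)=I$ and $\det v=1$. Its Lipschitz constant is at most $k$, by Bernstein's inequality.

To each block we attach a based unitary $(k,C)$-path $U_v$ ending at $v$, and a chain following it. Let $\hat v$ denote the last member of the chain.

- For $v=V_\xi V_\eta^{-1}$, take $U_v(s)=V_\xi V_{\eta(s)}^{-1}$, where $\eta(s)$ runs along a great circle from $\xi$ to $\eta$. The chain consists of $C/\varepsilon$ samples of this path. Its increments $V_{\eta'}V_{\eta''}^{-1}$ are moves of cost 2, by comparison with $V_{\eta'}V_{\eta'}^{-1}$. Here $\hat v=v$.
- For $v=u$, take $U_u(s)=\exp(s\log u)$ and the constant chain. Here $\hat u=I$.
- For the other blocks use Lemma 4.2(1) and Lemma 4.1.

These choices are made independently for each block, so the constants do not accumulate.

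**Claim.** If a block $v$ of $k$ factors has halves $v',v''$, then $(v,\hat v'\hat v'')$ is linked to $(v,\hat v)$ with length at most $k(\log d/\varepsilon)^C$ and width at most $C\varepsilon$.

To prove this, consider for an integer $\mu$ the closed path
$$V_{e_1}V_{\eta(s)}^{-1},\qquad\eta(s)=(\cos\pi\mu s,\sin\pi\mu s,0,\dots,0)^t .$$
At $z=-1$ it represents $\mu$ times a generator of $\pi_1(SO_m(\mathbf R))$. As above, its samples form a chain ending exactly at $I$.

Let $U^0$ be this path followed by $U_{v'}$ and then by $v'U_{v''}$. Let $U^1=U_v$. The three block paths have bounded length at $z=-1$. We can therefore choose $|\mu|\le C$ so that Lemma 4.2(2) applies.

Sample the resulting family at $r=i/J$, where $J=\lceil1/\varepsilon\rceil$. Let $X^0$ be the concatenation of the three chains for $U^0$; it follows $U^0$ with error at most $3\varepsilon$. Let $X^J$ be the chain of $v$. For the other samples choose chains $X^i$ by Lemma 4.1. The last members $w_i$ of these chains are all within $3\varepsilon$ of $v$, and
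$$w_0=\hat v'\hat v'',\qquad w_J=\hat v.$$

We link $(v,w_i)$ to $(v,w_{i+1})$ as follows. Put $e=vw_i^{-1}$, so that $\|e-I\|\le C\varepsilon$.

1. Run backwards through the pairs $(ex,x)$, $x\in X^i$, to reach $(e,I)$.
2. Run forwards through pairs $(ex,x')$, with $x\in X^i$ and $x'\in X^{i+1}$, taking the moves in the order of their times. This ends at $(ew_i,w_{i+1})=(v,w_{i+1})$.

We change one coordinate at a time, using (4.2). Between moves, both coordinates are within $C\varepsilon$ of one unitary function $U^{i/J}(s)$. So the width is at most $C\varepsilon$. The length is at most three times the sum of the costs of $X^i$ and $X^{i+1}$. Summing over $i$ proves the claim.

We now link $(I,I)$ to $(v,\hat v)$ by induction on $k$. For $k=1$, use the same two stages in both coordinates. For $k>1$, first use the link for $v'$. Next use the link for $v''$, multiplied on the left by $(v',\hat v')$. Finally use the claim. By (4.1), the lengths and widths satisfy
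$$N_k\le2N_{k/2}+k(\log d/\varepsilon)^C,\qquad\omega_k\le\omega_{k/2}+C\varepsilon .$$
The case $k=d$ gives the proposition. $\Box$

## 4.4. The biorthogonal case.

**Theorem 4.1.** *For each $m\ge2$ there is a constant $C_m$ with the following property. Let $g\in\mathcal G$ have $\det g=1$, $\deg g\le n$ with $n\ge3$, and condition number $\kappa$. Then $g$ is a product of at most $C_m\,n(\kappa\log n)^{C_m}$ nearest neighbour lifting steps, with coefficients $|\alpha|\le1$ and growth at most $3\kappa$.*

*Proof.* **Step 1: approximation.** On the circle write $g=RP$, with $P=(g^*g)^{1/2}$ and $R\in SU_m$. The spectrum of $g^*g$ lies in $[\kappa^{-2},\kappa^2]$, and $g$ has Lipschitz constant at most $n\kappa$. Hence $R$ and the $P^s$, $0\le s\le1$, have Lipschitz constants at most $n(2\kappa)^C$.

Go from $I$ to $R$ by Lemma 4.2(1), and then to $g$ through $RP^s$. This is an $(n,(2\kappa)^C)$-path whose members have condition number at most $\kappa$. Let $x_0,\dots,x_J$ be its chain from Lemma 4.1, and put $w=gx_J^{-1}$. Then $\det w=1$ and
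$$\|w-I\|\le2\varepsilon,\qquad\kappa(wx_l)\le(1+C\varepsilon)\kappa,\qquad\deg w\le D,$$
where $D=\lceil n(\kappa\log n/\varepsilon)^C\rceil$.

**Step 2: the orthonormal factors of the error.** By Lemma 1.2,
$$w\in u\,\mathcal G_+\cap u'\mathcal G_-,$$
where $u$ and $u'$ are products of at most $mD$ factors $V_\xi V_\eta^{-1}$.

Write $w=u'p$, and let $w^*(z)=w(z^{-1})^t$. From $(w^*w)^{-1}=p^{-1}(p^*)^{-1}$ we get
$$p^{-1}p(\infty)=\big((w^*w)^{-1}\big)_- .$$
By Lemma 1.1, $u'p(\infty)=wp^{-1}p(\infty)$ is within $C\varepsilon\log D$ of $I$. Since $u'(1)=I$, it follows that $\|u'-I\|\le C\varepsilon\log D$. The mirror argument gives the same bound for $u$.

**Step 3: a walk to the error.** Apply Proposition 4.1 with $C\varepsilon\log D$ in place of $\varepsilon$. It links $(I,I)$ to $(u,I)$ and, after exchanging coordinates, to $(I,u')$. By (4.1) we get a link $(a_j,b_j)$ from $(I,I)$ to $(u,u')$. Its width is at most $C\varepsilon\log^2D$, and its length is at most $D'=\lceil n(\kappa\log n/\varepsilon)^{C}\rceil$, where we take $D'\ge D$.

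Choose $\varepsilon=c/\log^4(n\kappa)$. Then $\varepsilon\log^3D'$ is as small as we wish if $c=c(m)$ is small enough. Since $\deg(b_j^{-1}a_j)\le2D'$, Lemmas 1.1 and 1.4 show that
$$F_j=b_j(b_j^{-1}a_j)_-=a_j(b_j^{-1}a_j)_+^{-1}$$
is a walk from $I$ with growth at most $1+C\varepsilon\log^3D'\le1.01$. Its last member lies in $u\mathcal G_+\cap u'\mathcal G_-$, so it differs from $w$ by a constant right factor. One more stage reaches $w$.

**Step 4: lifting steps.** We have
$$g=w\prod_{l=1}^J x_{l-1}^{-1}x_l.$$
Each factor has determinant 1 and is reached from $I$ by a walk of growth at most $1.01$. Apply Lemma 1.3 to each factor separately. All coefficients have modulus at most 1, and the growth is at most
$$2.62\cdot1.01^6\,(1+C\varepsilon)\kappa<3\kappa .$$
The number of steps is at most $CD'$, which is of the stated size. $\Box$

## 4.5. Comparing the methods.

| Method | Channels | Exact | Lifting steps | Growth |
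|---|---|---|---|---|
| Euclidean algorithm, generic filters | $2$ | yes | $4n+O(1)$ | no bound in $n,\kappa$ |
| Theorem 2.1 | any $m$ | yes | $Cm^2n$ | $(mn\kappa)^C$ |
| Theorem 3.1 | $2$ | within $\varepsilon$ | $4n+18$ | $(2n\kappa/\varepsilon)^C$ |
| Theorem 4.1, $n\ge3$ | fixed $m$ | yes | $C_mn(\kappa\log n)^{C_m}$ | $3\kappa$ |

**Table 4.1.** Cost and growth for a filter bank of determinant 1, degree at most $n$ and condition number $\kappa$. Direct convolution takes up to $m^2(2n+1)$ multiplications per $m$ samples.

Theorem 2.1 has the optimal order of cost, and Theorem 4.1 has the optimal order of growth. We have not optimized the constants or exponents. These two exact factorizations provide stable computation in place, but they are not faster than convolution. We do not know whether $O(n)$ steps and bounded growth can always be had together when $m$ and $\kappa$ are fixed.
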